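# The price of matching the best soft threshold, and the role of the detection threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal is observed through $N$ orthonormal coefficients in white Gaussian noise of known variance $\sigma^2$. The regret of an estimator is its total squared-error risk minus that of soft thresholding with the best deterministic threshold for this signal. We prove that the minimax regret, over all estimators and all signals, is of exact order $\sigma^2\ln N/(\ln\ln N)^2$. The lower bound comes from signals whose non-zero amplitudes are asymptotic to the detection threshold of Atto, Pastor and Mercier, that is, to half the universal threshold. This amplitude is critical. Suppose that at most half of the coefficients are non-zero and that their amplitudes are at least $\rho$ times the universal threshold. For $\rho\le1/2$, the order of the minimax regret is unchanged. For fixed $1/2<\rho<1$, it is $\sigma^2(\ln N)^{1+1/\rho-1/(1-\rho)+o(1)}$, which diverges for $\rho<(\sqrt5-1)/2$ and vanishes for larger $\rho$.

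**Keywords:** Non-parametric estimation, soft thresholding, oracle inequality, minimax regret, sparse detection.

## 1 Introduction

This paper deals with the recovery of a signal from additive white Gaussian noise by the method of [7]. An orthonormal transform is applied to the data, the coefficients are soft thresholded, and the transform is inverted.

The outcome depends on the threshold. Donoho and Johnstone [7] introduced the universal and minimax thresholds. Atto, Pastor and Mercier [2] derived a smaller one, the detection threshold, by testing the presence of coefficients that are few and large. In their experiments it wins on most signals but loses on others, and they ask for a better description of the signals that favour each choice.

The question behind such comparisons is whether one procedure can do as well, on every signal, as the threshold that is best for that signal. We determine the order of the unavoidable excess risk when the noise variance is known and the procedure may be any estimator. We then ask how this excess changes when the coefficients are few and large. The answer has a phase transition, located where the minimal amplitude crosses the detection threshold.

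Section 2 defines the regret and reviews earlier work. Section 3 states the theorems and the lower bound. Section 4 constructs the estimators, and section 5 concludes. The proofs are in the appendix.

## 2 Soft thresholding estimation and its regret

After the transform, the data are
$$y_i=\theta_i+\sigma z_i,\qquad i=1,\dots,N,$$
where $\theta\in\mathbb R^N$ is deterministic and the $z_i$ are independent $\mathcal N(0,1)$ variables. Let $\delta_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$ act on each coordinate, with $\delta_\infty=0$. Put
$$L(\lambda)=\|\delta_\lambda(y)-\theta\|^2,\qquad R(\lambda)=\mathbb EL(\lambda).$$
Risks are not divided by $N$. The *regret* of an estimator and the *minimax regret* of a class $\Theta\subset\mathbb R^N$ are
$$\operatorname{Reg}(\hat\theta,\theta)=\mathbb E\|\hat\theta-\theta\|^2-\min_{0\le\lambda\le\infty}R(\lambda),\qquad \Delta(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\operatorname{Reg}(\hat\theta,\theta).$$
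The infimum is over all measurable estimators.

Write $\Lambda=\sqrt{2\ln N}$ and $\kappa=\ln\Lambda$. The universal threshold is $\lambda_u=\sigma\Lambda$, and the detection threshold of [2] is
$$\lambda_d=\sigma\Lambda/2+\sigma\ln\big(1+\sqrt{1-N^{-2}}\big)/\Lambda\sim\lambda_u/2 .$$

The classical uniform bound is due to Donoho and Johnstone [8]. Choosing the threshold by Stein's unbiased risk estimate [15] gives a regret of at most $\sigma^2N^{1/2}$, up to logarithmic factors. Jiang and Zhang [12] attain $(1+o(1))\min R$ with a false discovery rate threshold, when $\min R$ is $o(\sigma^2N)$ and not too small.

Empirical Bayes methods compete with all coordinatewise rules, but under restrictions on the size of the coefficients [9, 11]. For independent coefficients drawn from a prior on a fixed compact interval, the optimal total regret is of order $(\ln N/\ln\ln N)^2$ [5, 14]. For ordered families of *linear* estimators, the regret can be kept of order $\sigma^2$ on all of $\mathbb R^N$ [3]. To our knowledge, neither a uniform logarithmic upper bound nor a diverging lower bound has been published for $\Delta(\mathbb R^N)$.

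In lemmas, propositions and proofs we take $\sigma=1$, which is no restriction. The standard normal density and upper tail are $\phi$ and $Q$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants, which are absolute except in propositions 1 and 3, where they may depend on $\rho$ and $\eta$. Put
$$p_t(\mu)=Q(t-\mu)+Q(t+\mu),\quad f_t(\mu)=\phi(t-\mu)+\phi(t+\mu),\quad D_t(\mu)=tp_t(\mu)-f_t(\mu).$$

**Lemma 1** *Let $t\ge0$.*

*(i) We have $R'(t)=2\sum_iD_t(\theta_i)$, $\;-D_t(0)\asymp p_t(0)/(1+t)$, and*
$$0\le D_t(\mu)-D_t(0)\lesssim\min\{(1+t)\mu^2,\ |\mu|,\ 1+t\}\,p_t(\mu).$$

*(ii) We have $R'=2Mq$, where $M(t)=\sum_ip_t(\theta_i)\ge Np_t(0)$, $q(0)<0$ and $q'(t)\ge 1/(12(1+t)^2)$. Hence $R$ has a unique minimizer $\lambda^*\in(0,\infty]$, and $R'(t)$ has the sign of $t-\lambda^*$.*

Proof: See the appendix. ∎

The unimodality of $R$ is known [13]; we need the quantitative form above.

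## 3 The minimax regret and the detection threshold

**Theorem 1** *There are absolute constants $c,C>0$ such that, for all large $N$,*
$$c\,\sigma^2\frac{\ln N}{(\ln\ln N)^2}\le\Delta(\mathbb R^N)\le C\,\sigma^2\frac{\ln N}{(\ln\ln N)^2}.$$

Thus a single estimator matches every soft threshold on every signal, with leading constant one. Its excess is of smaller order than $\sigma^2(1+2\ln N)$, the risk that the universal threshold incurs on one very large coefficient. In contrast with the linear case, the excess cannot be bounded.

Now consider deterministic versions of the two assumptions of [2], with an adjustable amplitude.

**(F)** At most $N/2$ of the $\theta_i$ are non-zero.

**(L$_\rho$)** Every non-zero $\theta_i$ satisfies $|\theta_i|\ge\rho\lambda_u$.

Let $\Theta_N(\rho)$ be the set of vectors that satisfy both. The amplitude assumption of [2] is the case $\rho=1$. Put
$$\psi(\rho)=1+\frac1\rho-\frac1{1-\rho}.$$

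**Theorem 2** *Fix $\rho$ and let $N\to\infty$.*

*(i) If $0\le\rho\le1/2$, then $\Delta(\Theta_N(\rho))\asymp\sigma^2\ln N/(\ln\ln N)^2$.*

*(ii) If $1/2<\rho<1$, then $\Delta(\Theta_N(\rho))=\sigma^2(\ln N)^{\psi(\rho)+o(1)}$.*

Knowledge of a minimal amplitude is therefore of no help, in order of magnitude, until this amplitude exceeds the detection threshold. Beyond that point the exponent decreases, and it changes sign at $\rho=(\sqrt5-1)/2$ (table 1). For $\rho=1$, inclusion of the classes shows that the minimax regret decays faster than every power of $\ln N$.

Table 1: The exponent of $\ln N$ in the minimax regret.

| $\rho$ | 0.5 | 0.55 | 0.6 | $(\sqrt5-1)/2$ | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|
| $\psi(\rho)$ | 1 | 0.60 | 0.17 | 0 | −0.90 | −2.75 | −7.89 |

All the lower bounds come from the following alternative.

**Proposition 1** *Fix $1/2\le\rho<1$. For large $N$, every estimator satisfies at least one of*
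$$\operatorname{Reg}(\hat\theta,0)\gtrsim\Lambda^{2\psi(\rho)}\kappa^{-1/(1-\rho)},\qquad \sup_{\theta\in\Theta_N(\rho)}\operatorname{Reg}(\hat\theta,\theta)\gtrsim\Lambda^{2/\rho-2}\kappa^{-1}.$$

Proof: See the appendix. ∎

The second quantity is at least the first, and $0\in\Theta_N(\rho)$. Hence $\Delta(\Theta_N(\rho))\gtrsim\Lambda^{2\psi(\rho)}\kappa^{-1/(1-\rho)}$, which is $\Lambda^2/\kappa^2$ at $\rho=1/2$. Since $\Theta_N(1/2)\subset\Theta_N(\rho)\subset\mathbb R^N$ for $\rho\le1/2$, both theorems follow from this bound and from propositions 2 and 3 below.

The proof uses about $N^{(1-\rho)^2}$ coefficients of amplitude $(\rho+1/\kappa)\lambda_u$. Such signals lie on the detection boundary of Ingster [10] and Donoho and Jin [6]. They cannot be reliably distinguished from zero, yet a well-chosen soft threshold gains a diverging amount on them. The worst case is about $N^{1/4}$ coefficients of amplitude asymptotic to $\lambda_d$. Bounding the performance at one distribution by the risk at another is the idea of the constrained risk inequality of Brown and Low [4].

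**Remark 1** *By proposition 1 with $\rho=1/2$, a risk $o(\Lambda^2/\kappa^2)$ at zero forces a regret of order at least $\Lambda^2/\kappa$ elsewhere. No estimator can attain the rates of theorem 1 and theorem 2(ii) together.*

## 4 Estimators attaining the bounds

### 4.1 Arbitrary signals

For large $t$, put $K=\ln t$, $\tau=t+48K/t$ and $v=t(|x|-t)$. With a constant $A$ to be chosen, define
$$G_t(x)=\frac{\operatorname{sgn}x}{tK}\,e^{v/2}\Big(1-\frac{|v|}K\Big)_+,\qquad g_t(x)=AG_t(x)+x\mathbf 1_{|x|>\tau},$$
$$h_t(x)=xG_t(x)-G_t'(x)+\mathbf 1_{|x|>\tau}.$$
The rule $g_t$ is a hard threshold preceded by a small exponential ramp. Up to the taper, the noise cost of this ramp is spread evenly over about $K$ cells of width $1/t$. As a result, $g_t$ recovers as much signal as $\delta_t$ at a fraction $O(1/K)$ of its noise cost.

For a scalar observation $y=\mu+z$, Stein's identity gives
$$w(\mu):=\mathbb Eh_t(y)=\mu\,\mathbb EG_t(y)+p_\tau(\mu),$$
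and both terms are non-negative. Put $\beta=p_t(0)/t^2$.

**Lemma 2** *There are absolute constants $A,\gamma,C_0,T_0>0$ such that the following holds for $t\ge T_0$ and $\mu\in\mathbb R$, with $w=w(\mu)$.*

*(a) For $t\le s\le t+1/t$,*
$$D_s(\mu)\le C_0t(w-4\gamma\beta),\qquad \mathbb E\big[(s-z\operatorname{sgn}y)^2\mathbf 1_{|y|>s}\big]\lesssim t^2(\beta+w).$$

*(b) We have $|h_t|\lesssim\sqrt t$ and $\mathbb Eh_t(y)^2\lesssim(t^2/K)(\beta+w)$.*

*(c) For each $\lambda\in[t,\infty]$ there is a function $\xi$ of $(\mu,z)$ such that $(g_t(y)-\mu)^2-(\delta_\lambda(y)-\mu)^2\le\xi$ and*
$$\mathbb E\xi\le-w+C_0\beta/K,\qquad\mathbb E\xi^2\lesssim t(\beta+w),\qquad\mathbb E\xi^4\lesssim t^2(\beta+w).$$

Proof: See the appendix. ∎

The estimator uses two large absolute constants $T\ge T_0+1$ and $x_0\ge1$, fixed in the proof.

*Large thresholds.* Put $B(t)=Np_t(0)/t^2$ and define $t_0$ by $B(t_0)=x_0\Lambda^2/\kappa$. Let $t_j^2=t_0^2-j$, stopping at the first $j$ with $t_j\le T$. Put $B_j=B(t_j)$ and $\hat W_j=\sum_ih_{t_j}(y_i)$. Let $\hat\jmath$ be the largest $j$ such that $\hat W_j\ge2\gamma B_j$, or $0$ if there is none, and put $\hat t=t_{\hat\jmath}$.

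*Small thresholds.* Let $\mathsf k(x)=\sin(\Lambda x)/(\pi x)$, a kernel used in empirical Bayes estimation in [16]. Put
$$\hat D(t)=\sum_i\big[t\mathbf 1_{|y_i|>t}-\mathsf k(t-y_i)-\mathsf k(t+y_i)\big].$$
Let $\hat\lambda$ be the smallest minimizer of $t\mapsto\int_0^t\hat D$ on $[0,3T]$.

The estimator is
$$\hat\theta=g_{\hat t}(y)\ \text{ if }\hat D(2T)<0,\qquad\hat\theta=\delta_{\hat\lambda}(y)\ \text{ otherwise.}$$

**Proposition 2** *For large $N$, this estimator satisfies $\operatorname{Reg}(\hat\theta,\theta)\lesssim\Lambda^2/\kappa^2$ for every $\theta\in\mathbb R^N$.*

Proof: See the appendix. ∎

### 4.2 Few and large coefficients

Fix $1/2<\rho<1$ and $\eta>0$ small enough that
$$\nu=\frac2{1-\rho}-\frac2\rho-\eta>0 .$$
Put $n(\tau)=Np_\tau(0)$. Define $\tau_0$ by $n(\tau_0)=\Lambda^{-\nu}$. For $1\le j\le J$, define $\tau_j$ by $n(\tau_j)=2^j\kappa^2$, where $J$ is the last index with $\tau_J\ge\rho\Lambda/2$.

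Let $\hat\tau=\tau_j$ for the largest $j\ge1$ such that $\#\{i:|y_i|>\tau_j\}\ge\kappa\,n(\tau_j)$, and let $\hat\tau=\tau_0$ if there is none. This is a variant of false discovery rate thresholding [1], with a specially tuned default level.

**Proposition 3** *For large $N$, the estimator $\hat\theta_i=y_i\mathbf 1_{|y_i|>\hat\tau}$ satisfies $\operatorname{Reg}(\hat\theta,\theta)\lesssim\Lambda^{2\psi(\rho)+\eta}$ for every $\theta\in\Theta_N(\rho)$.*

Proof: See the appendix. ∎

### 4.3 Level-dependent thresholds

The authors of [2] suggest adapting the threshold to each wavelet level. Apply the estimator of section 4.1 to each level separately, leaving unchanged the levels below a fixed size. With $O(\ln N)$ levels, proposition 2 shows that the total risk exceeds that of the best level-dependent soft thresholds by $O(\sigma^2(\ln N/\ln\ln N)^2)$, for every signal.

## 5 Conclusions and extensions

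With known noise variance, not knowing the best soft threshold costs $\sigma^2\ln N/(\ln\ln N)^2$ in order of magnitude. The detection threshold, introduced as a level at which to cut, turns out to be also the amplitude at which this cost is incurred.

The results are asymptotic. The constants of section 4.1 are large, and we make no claim about performance at practical sample sizes. We have not determined the leading constant in theorem 1 or the lower-order factors in theorem 2(ii). The case of an unknown variance is not treated.

## Appendix

The ratio $\phi/Q$ is increasing and satisfies $x\le\phi(x)/Q(x)\le1+x_+$. Hence, for $d\ge0$,
$$e^{-d(1+(x+d)_+)}\le Q(x+d)/Q(x)\le e^{-xd-d^2/2}.\tag{1}$$
For $\mu\ge0$ we have $Q(t-\mu)\le p_t(\mu)\le2Q(t-\mu)$ and $p_t(\mu)\ge p_t(0)$.

Let the $\xi_i$ be independent, with $\sum\mathbb E\xi_i^2\le\mathcal V$ and $\sum\mathbb E\xi_i^4\le\mathcal V^2$. Then $S=\sum(\xi_i-\mathbb E\xi_i)$ satisfies $\mathbb ES^4\le19\mathcal V^2$. Therefore, for $a>0$,
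$$\mathbb P(|S|\ge a)\lesssim\mathcal V^2/a^4,\qquad\mathbb E(|S|-a)_+\lesssim\min(\sqrt{\mathcal V},\ \mathcal V^2/a^3).\tag{2}$$

### Proof of lemma 1

The loss is locally absolutely continuous, with
$$L'(t)=2\sum_i(t-z_i\operatorname{sgn}y_i)\mathbf 1_{|y_i|>t}.\tag{3}$$
Taking expectations gives the formula for $R'$. Also $-D_t(0)=2\mathbb E(z-t)_+\asymp Q(t)/(1+t)$.

For $\mu\ge0$, differentiation gives $D_t(\mu)-D_t(0)=\int_0^\mu xf_t(x)\,dx$. This is at most $2\mu Q(t-\mu)$. It is also at most $\mathbb E|t+z|\le1+t$, and $p_t(\mu)\ge1/2$ when $\mu\ge t$. Finally, $f_t(x)\le2e\phi(t)\lesssim(1+t)p_t(0)$ for $0\le x\le1/(1+t)$. This proves (i).

Let $n_0(x)$ be the number of the $2N$ values $\pm\theta_i$ that exceed $x$. Then
$$e^{t^2/2}M(t)=\int n_0(x)\phi(x)e^{tx}\,dx .$$
The logarithmic derivative of the left side is $q=t+M'/M=R'/(2M)$. So $q'(t)$ is the variance of the density $n_0(x)\phi(t-x)/M(t)$.

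This density is at most $\phi(t)/Q(t)\le1+t$. For $x\ge0$, use $M(t)\ge n_0(x)Q(t-x)$. For $x\le0$, use $n_0\le2N$ and $M(t)\ge2NQ(t)$. A density bounded by $b$ has variance at least $1/(12b^2)$. Since $q(0)=M'(0)/M(0)<0$, (ii) follows.

### Proof of proposition 1

**[Step 1]: The prior.** Put $u=\Lambda/\kappa$ and $\mu=\rho\Lambda+u$. Define $x_1>0$ by $N\phi(x_1)=u$, so that $x_1\le\Lambda$ and $x_1=\Lambda-O(\kappa/\Lambda)$. Define $s$ by $(1+s)\mu=x_1-u$. Then
$$0<s<1,\qquad s=1/\rho-1+O(1/\kappa),\qquad2\mu\ge x_1+u.$$
Put $\ell(x)=e^{\mu(x-x_1)}$ and $\varepsilon=e^{-\mu x_1+\mu^2/2}$, so that $\varepsilon\phi(x-\mu)=\ell(x)\phi(x)$. Note that $\varepsilon\le N^{-3/4+o(1)}$.

Under $\mathbb P_1$, let the $\theta_i$ be independent, equal to $\mu$ with probability $\varepsilon$ and to $0$ otherwise. Under $\mathbb P_0$, let $\theta=0$. The likelihood ratio of the data and the posterior mean are
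$$Z=\prod_i(1-\varepsilon+\ell(y_i)),\qquad b_i=\frac{\mu\,\ell(y_i)}{1-\varepsilon+\ell(y_i)}.$$
Call $\mathbb E_1[\|\theta\|^2-\|\hat\theta-\theta\|^2]=\mathbb E_0[Z(2\langle b,\hat\theta\rangle-\|\hat\theta\|^2)]$ the *gain* of $\hat\theta$.

**[Step 2]: A small risk at zero limits the gain.** Since $\phi(x_1+x)\le\phi(x_1)e^{-x_1x}$ for all real $x$,
$$\mathbb E_0\min(\ell^2,\ell^{1+s})\le\frac{\phi(x_1)}{2\mu-x_1}+\frac{\phi(x_1)}{x_1-(1+s)\mu}\le\frac2N .$$
For $a\ge-1$ we have $(1+a)^{1+s}\le1+(1+s)a+4\min(a^2,|a|^{1+s})$. Since $\mathbb E_0\ell=\varepsilon$ and $\varepsilon^2\le1/N$, it follows that $\mathbb E_0(1-\varepsilon+\ell)^{1+s}\le1+O(1/N)$. Also
$$\mathbb E_0\big[b_i^2(1-\varepsilon+\ell(y_i))^{1+s}\big]\le2\mu^2\,\mathbb E_0\min(\ell^2,\ell^{1+s}).$$
By independence, $\mathbb E_0[Z^{1+s}\|b\|^2]\le C\Lambda^2$.

For any $r>0$, completing the square gives
$$Z(2\langle b,\hat\theta\rangle-\|\hat\theta\|^2)-r\|\hat\theta\|^2\le\frac{Z^2}{Z+r}\|b\|^2\le r^{-s}Z^{1+s}\|b\|^2 .$$
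Hence
$$\text{gain}(\hat\theta)\le r\,\mathbb E_0\|\hat\theta\|^2+C\Lambda^2r^{-s}.\tag{4}$$

**[Step 3]: The gain of soft thresholding.** Define $t$ by $\ell(t)=2/\Lambda^2$, and put $a=t-\mu\sim(1-\rho)\Lambda$. The Gaussian tail expansions give
$$\mathbb E\delta_t(\mu+z)\sim\frac{\phi(a)}{a^2},\qquad\mathbb E\delta_t(\mu+z)^2\sim\frac{2\phi(a)}{a^3},\qquad\mathbb E\delta_t(z)^2\sim\frac{4\phi(t)}{t^3}.$$
Since $\varepsilon\phi(a)=\ell(t)\phi(t)$, the gain of $\delta_t$ is
$$\Gamma\sim\frac{N\phi(t)}{\Lambda^3}\Big(\frac{4\rho}{(1-\rho)^2}-4\Big),$$
and the bracket is at least $4$. Now $x_1-t=(2\kappa-\ln2)/\mu$ and $x_1/\mu=1/\rho+O(1/\kappa)$. So $N\phi(t)\asymp u\Lambda^{2/\rho}$ and
$$\Gamma\asymp\Lambda^{2/\rho-2}/\kappa .$$

**[Step 4]: End of the proof.** Suppose that the regret of $\hat\theta$ is at most $\Gamma/4$ on $\Theta_N(\rho)$. Project $\hat\theta$ onto $[0,\mu]^N$. On $\{0,\mu\}^N$, this does not increase the loss, and it bounds the loss by $N\mu^2$. Assumption (F) fails with $\mathbb P_1$-probability at most $(4\varepsilon)^{N/2}$. So the gain is at least $3\Gamma/4-o(1)\ge\Gamma/2$.

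Choose $r$ in (4) such that $C\Lambda^2r^{-s}=\Gamma/4$. Then
$$\mathbb E_0\|\hat\theta\|^2\ge\Gamma/(4r)\gtrsim\Lambda^2(\Gamma/\Lambda^2)^{1+1/s}.$$
We have $1+1/s=1/(1-\rho)+O(1/\kappa)$ and $\ln(\Gamma/\Lambda^2)=O(\kappa)$. The right side is therefore of order $\Lambda^{2\psi(\rho)}\kappa^{-1/(1-\rho)}$. The best soft threshold has zero risk at $\theta=0$, so this is the first inequality of the proposition.

### Proof of lemma 2

By symmetry, assume $\mu\ge0$. Write $G=G_t(y)$, $p=p_t(\mu)$ and $\omega=\min(\mu^2,\mu/t,1)$. Throughout, $t$ is large.

**[Step 1]: A lower bound for $w$.** For $x=t+v/t$,
$$\phi(x-\mu)=\phi(t-\mu)e^{-v(1-\mu/t)-v^2/(2t^2)},\qquad\phi(x-\mu)-\phi(x+\mu)=\phi(x-\mu)(1-e^{-2\mu x}).$$
Therefore
$$\mu\,\mathbb EG\asymp\frac{\mu\min(1,\mu t)\,\phi(t-\mu)}{t^2}\,I,\qquad I=\frac1K\int_{-K}^Ke^{v(\mu/t-1/2)}\Big(1-\frac{|v|}K\Big)dv.\tag{5}$$
Pairing $v$ with $-v$ gives $I\ge1$. For $\mu\ge3t/4$, restricting the integral to $[K/2,3K/4]$ gives $I\gtrsim t^{1/8}$.

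We distinguish three cases.

- If $\mu\le3t/4$, then $p\lesssim\phi(t-\mu)/t$, and (5) gives $w\gtrsim\omega p$.
- If $3t/4\le\mu\le t-t/K$, then $p\lesssim K\phi(t-\mu)/t$, and (5) gives $w\gtrsim p$.
- If $\mu\ge t-t/K$, then (1) gives $w\ge p_\tau(\mu)\gtrsim p$.

Moreover, $p\lesssim p_t(0)$ for $\mu\le1/t$, and $\omega\ge t^{-2}$ otherwise. Thus
$$w\gtrsim\omega p,\qquad p\lesssim t^2(\beta+w),\qquad w\gtrsim1\ \text{ if }\mu\ge t.\tag{6}$$

**[Step 2]: Proof of (a).** By lemma 1(i) and (6), $D_s(\mu)-D_s(0)\lesssim t\omega p\lesssim tw$ and $-D_s(0)\asymp t\beta$. This gives the first inequality.

For $\mu\ge t$, the expectation in (a) is $O(t^2)$, and (6) applies. For $\mu\le t$, write $s-z\operatorname{sgn}y=\mu\operatorname{sgn}y-(|y|-s)$. By (1), the expectation is $\lesssim(\mu^2+1)p$. Since $\mu^2\le t^2\omega$, (6) applies again.

**[Step 3]: Proof of (b).** Put $\bar G=(tK)^{-1}e^{v/2}\mathbf 1_{|v|\le K}$, evaluated at $y$. Then $|G|\le\bar G\le t^{-1/2}$ and $|yG_t(y)-G_t'(y)|\lesssim t\bar G$. It suffices to prove
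$$\mathbb E\bar G^2\lesssim(\beta+w)/K.\tag{7}$$
For $\mu\ge t$, use $\bar G^2\le1/t$ and (6). For $\mu\le t$,
$$\mathbb E\bar G^2\le\frac{2\phi(t-\mu)}{t^3K^2}\int_{-K}^Ke^{v\mu/t}dv\lesssim\frac{t^{\mu/t}\,p}{t^2K}.$$
If $\mu\le1$, then $t^{\mu/t}\le2$. If $1\le\mu\le t$, then $t^{\mu/t-2}\le1/t\le\omega$. In both cases (6) gives (7).

**[Step 4]: The variable $\xi$.** Put
$$H=\delta_\lambda(y)\mathbf 1_{|y|\le\tau},\qquad\zeta=(z^2+A)\mathbf 1\{|y|>\tau,\ z\operatorname{sgn}y>t/3\},$$
$$\xi=A^2G^2-2A\mu G+2\mu H-A\mathbf 1_{|y|>\tau}+\zeta .$$
For $|y|\le\tau$, the difference of the two losses is $\xi-H^2$. For $|y|>\tau$, we have $G=H=0$, and the difference is
$$e_0(2z\operatorname{sgn}y-e_0),\qquad e_0=\min(|y|,\lambda)\ge t .$$
This is at most $-t^2/3\le-A$ when $z\operatorname{sgn}y\le t/3$, and it is always at most $z^2$. So $\xi$ is an upper bound.

**[Step 5]: The mean of $\xi$.** As in (5),
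$$0\le\mu\,\mathbb EH\lesssim\frac{\mu\min(1,\mu t)\,\phi(t-\mu)}{t^2}\int_0^{48K}ve^{-v(1-\mu/t)}dv .$$
The integral is at most $16$ for $\mu\le3t/4$, and $O(K^2)$ for $3t/4\le\mu\le t$. In both cases it is $O(I)$. For $\mu\ge t$, we have directly
$$\mu\,\mathbb EH\le(\tau-t)^2\sup_{x\le\tau}\mu\phi(x-\mu)\lesssim K^2/t\lesssim w .$$
Hence $\mu\mathbb EH\le C_1w$ for an absolute constant $C_1$. Fix $A=2C_1+2$.

If $\zeta\ne0$, then $|z|>a:=\max(\tau-\mu,t/3)$. Since $a-(\tau-t)\ge\max(t-\mu,t/4)$, (1) gives $Q(a)\le t^{-12}p$. As $a\le\tau$,
$$\mathbb E\zeta^k\lesssim t^8Q(a)\lesssim t^{-2}(\beta+w),\qquad k=1,2,4.$$
Together with (7), this gives $\mathbb E\xi\le-2w+C(\beta+w)/K$. The first bound in (c) follows once $K\ge C$. We may enlarge $C_0$ in (a) by reducing $\gamma$, so that one constant serves in (a) and (c).

**[Step 6]: The higher moments.** Only $U=\mu(|G|+|H|)$ remains to be bounded. For $\mu\le2t$ we have $U\lesssim\sqrt t$, so it suffices to show $\mathbb EU^2\lesssim t(\beta+w)$.

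If $\mu\le1$, then (6) and (7) give $\mathbb EU^2\lesssim\mathbb E\bar G^2+K^2p/t^2\lesssim K^2(\beta+w)$. If $1\le\mu\le2t$, then $\phi(x+\mu)\le\phi(x-\mu)/3$ for $x\ge1$. Hence $\mathbb EU\le2\mu\mathbb E(G+H)\lesssim w$ and $\mathbb EU^2\lesssim\sqrt t\,w$.

Finally, if $\mu\ge2t$, then $\mathbb EU^2+\mathbb EU^4\lesssim\mu^4Q(\mu-\tau)\lesssim1\lesssim w$.

### Proof of proposition 2

Put $V=\Lambda^2/\kappa$, $K_j=\ln t_j$, $V_j=t_j^2/K_j$ and $W_j=\mathbb E\hat W_j$. We have $t_0\le\Lambda$, $t_0\sim\Lambda$ and $V_j\le V$. By (1), $B_j\ge e^{j/2}B_0$, where $B_0=x_0V$. Choose $T$ so that $C_0/K_j\le\gamma/2$ for all $j$.

**[Step 1]: Small thresholds.** Write $D=R'/2$. The Fourier transform of $\mathsf k$ is the indicator of $[-\Lambda,\Lambda]$, so $|\mathsf k*\phi-\phi|\le1/(\pi\Lambda N)$. Hence $|\mathbb E\hat D-D|\le1$. Also $|\mathsf k|\le\Lambda$ and $\int\mathsf k^2=\Lambda/\pi$. Therefore (2) applies with $\mathcal V\asymp N\Lambda$ to $\hat D(t)$ and to $L'(t)-4\hat D(t)$, for $t\le3T$.

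Suppose $\lambda^*\le3T$. Put $e(t)=L'(t)-4\hat D(t)+2D(t)$, so that $|\mathbb Ee(t)|\le4$. We have $\int_{\lambda^*}^{\hat\lambda}\hat D\le0$, and $D(t)$ has the sign of $t-\lambda^*$. Thus
$$L(\hat\lambda)-L(\lambda^*)\le\int_{\lambda^*}^{\hat\lambda}(e-2D)\le\int_0^{3T}(|e|-2|D|)_+ .$$
By lemma 1(ii), $|D(t)|\gtrsim N|t-\lambda^*|$ on $[0,3T]$. So (2) gives
$$\mathbb E\big(L(\hat\lambda)-L(\lambda^*)\big)_+\lesssim1+\int_0^\infty\min\Big(\sqrt{N\Lambda},\frac{\Lambda^2}{Nx^3}\Big)dx\lesssim\Lambda.\tag{8}$$

**[Step 2]: The tests.** Summing lemma 2(a) over the coordinates and using (3), we obtain for $t_j\le s\le t_j+1/t_j$
$$R'(s)\le2C_0t_j(W_j-4\gamma B_j),\qquad\operatorname{Var}L'(s)\lesssim t_j^2(B_j+W_j).\tag{9}$$
These intervals cover $[T,t_0]$. By lemma 2(b), (2) applies to $\hat W_j$ with $\mathcal V\asymp V_j(B_j+W_j)$. Hence
$$W_j\ge4\gamma B_j\ \Rightarrow\ \mathbb P(\hat W_j<2\gamma B_j)\lesssim(V_j/W_j)^2,\tag{10}$$
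$$W_j<\gamma B_j\ \Rightarrow\ \mathbb P(\hat W_j\ge2\gamma B_j)\lesssim(V_j/B_j)^2.\tag{11}$$
Call $j$ *strong* if $W_j\ge\gamma B_j$, and *weak* otherwise.

**[Step 3]: The cost of the selected rule.** Let $X_j$ be the sum over the coordinates of the variables $\xi$ of lemma 2(c), with $t=t_j$ and $\lambda=\max(t_j,\lambda^*)$. Then
$$\|g_{\hat t}(y)-\theta\|^2-L(\lambda^*)\le X_{\hat\jmath}+Y',\qquad Y'=L(\max(\hat t,\lambda^*))-L(\lambda^*).\tag{12}$$
We have $\mathbb EX_j\le-W_j+C_0B_j/K_j$, and (2) applies to $X_j$ with $\mathcal V\asymp\Lambda(B_j+W_j)$.

If $j$ is strong, then $\mathbb EX_j\le-W_j/2$ and $\gamma B_0/4\le W_j/4$. Hence
$$\mathbb E(X_j+\gamma B_0/4)_+\lesssim\Lambda^2/B_j .$$

If $j$ is weak, put $P_j=\mathbb P(\hat\jmath=j)$. By the Cauchy–Schwarz inequality,
$$\mathbb E[(X_j)_+\mathbf 1_{\hat\jmath=j}]\lesssim B_jP_j/K_j+\sqrt{\Lambda B_jP_j}.$$
For $j=0$, this is $O(B_0/\kappa+\sqrt{\Lambda B_0})$. For $j\ge1$, use (11) and $V_j^2/K_j\le V^2/\kappa$ to bound it by $O\big(V^2/(\kappa B_j)+V\sqrt{\Lambda/B_j}\big)$.

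Summing the geometric series, we obtain a variable $Y\ge0$ such that
$$X_{\hat\jmath}\le Y-\tfrac\gamma4B_0\mathbf 1\{\hat\jmath\text{ strong}\},\qquad\mathbb EY\lesssim x_0\Lambda^2/\kappa^2.\tag{13}$$

**[Step 4]: The regret of $g_{\hat t}(y)$ when $\lambda^*\ge T$.** If $\lambda^*\ge t_0$, then $Y'=0$, and the regret is at most $\mathbb EY$.

Suppose $T\le\lambda^*<t_0$. Then $R'(t_0)\ge0$, so $j=0$ is strong by (9). By (11), $\mathbb P(\hat\jmath\text{ weak})\lesssim x_0^{-2}$. Next,
$$Y'=\int_{\lambda^*}^{t_0}L'(s)\mathbf 1_{\hat t>s}\,ds .$$
Let $s\ge\lambda^*$ lie in $[t_j,t_{j-1})$. Since $R'(s)\ge0$, (9) gives $W_j\ge4\gamma B_j$. The event $\hat t>s$ implies $\hat W_j<2\gamma B_j$. By (9), (10) and the Cauchy–Schwarz inequality,
$$\mathbb E[L'(s)\mathbf 1_{\hat t>s}]\lesssim t_jW_j\frac{V^2}{W_j^2}+t_j\sqrt{W_j}\,\frac V{W_j}\lesssim t_j\Big(\frac{V^2}{B_j}+\frac V{\sqrt{B_j}}\Big).$$
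The interval has length at most $1/t_j$. Summing over $j$ gives $\mathbb EY'\lesssim B_0/x_0^2+\sqrt V$, with a constant independent of $x_0$.

Fix $x_0$ so large that $\mathbb P(\hat\jmath\text{ weak})\le1/2$ and $\mathbb EY'\le\gamma B_0/8+O(\sqrt V)$. By (12) and (13), the regret is at most $\mathbb EY+O(\sqrt V)\lesssim\Lambda^2/\kappa^2$.

**[Step 5]: End of the proof.** Both branches of $\hat\theta$ move each $y_i$ by at most $2\Lambda$, so their losses have $L^4$ norm $O(N\Lambda^2)$. By Hölder's inequality, an event of probability $O(\Lambda^2/N^2)$ contributes $o(1)$ to their risks.

If $\lambda^*<T$ or $\lambda^*>3T$, then $|D(2T)|\gtrsim N$ by lemma 1(ii). By (2), $\hat D(2T)$ has the sign of $D(2T)$ outside an event of probability $O(\Lambda^2/N^2)$. The result follows from (8) in the first case, and from Step 4 in the second.

If $T\le\lambda^*\le3T$, take $j$ with $t_j\le\lambda^*<t_{j-1}$. Then $W_j\ge4\gamma B_j\gtrsim N$ by (9), so $\mathbb P(\hat t>\lambda^*)\lesssim N^{-2}$ by (10). Hence $\mathbb E|Y'|=o(1)$. Whichever branch is used,
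$$\|\hat\theta-\theta\|^2-L(\lambda^*)\le\big(L(\hat\lambda)-L(\lambda^*)\big)_++Y+|Y'|.$$
The bounds (8) and (13) complete the proof.

### Proof of proposition 3

Let $\mathcal S$ be the support of $\theta$ and $k=|\mathcal S|$. Put $m(\tau)=\sum_{i\in\mathcal S}p_\tau(\theta_i)$ and $F(\tau)=\sum_{i\notin\mathcal S}z_i^2\mathbf 1_{|z_i|>\tau}$. All $o(\cdot)$ terms are uniform in $\theta$. By (1),
$$\tau_0=\Lambda+o(1),\qquad\tau_0-\tau_1=(\nu+o(1))\kappa/\Lambda,\qquad\tau_j-\tau_{j+1}=O(1/\Lambda)\quad(j\ge1).$$
Also $\tau_J=\rho\Lambda/2+o(1)$ and $n(\tau_J)=N^{1-\rho^2/4+o(1)}$.

**[Step 1]: The case $k\ge N^{1-\rho^2/8}$.** The zero coordinates contribute at most $\mathbb EF(\tau_J)\lesssim\Lambda^2n(\tau_J)=o(k)$ to the risk.

Let $i\in\mathcal S$. The event $\hat\tau>\tau_J$ requires that $o(k)$ of the other coordinates of $\mathcal S$ exceed $\tau_J$ in absolute value. This requirement does not involve $y_i$, and it has probability $O(1/k)$ by Chebyshev's inequality. So the risk of coordinate $i$ is at most
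$$1+\theta_i^2\,\mathbb P(|y_i|\le\tau_J)+\theta_i^2\,\mathbb P(|y_i|\le\tau_0)\,O(1/k)=1+o(1).$$
The total risk is thus at most $(1+o(1))k$.

By lemma 1(i), $R'(\rho\Lambda/2)>0$, so $\lambda^*<\rho\Lambda/2$. Each coordinate of $\mathcal S$ then contributes at least $1+\lambda^{*2}-o(1)$ to $R(\lambda^*)$. By (F), there are at least $k$ zero coordinates. Hence
$$R(\lambda^*)\ge k\big(1+\lambda^{*2}+\mathbb E\delta_{\lambda^*}(z)^2-o(1)\big)\ge(1+c)k$$
for some $c>0$, and the regret is negative. From now on, $k<N^{1-\rho^2/8}$.

**[Step 2]: Locating $\lambda^*$.** If $\lambda^*\le\Lambda$, the equation $R'(\lambda^*)=0$ and lemma 1(i) give
$$n(\lambda^*)\lesssim\Lambda^2m(\lambda^*).\tag{14}$$
Since $m\le k$, we have $\lambda^*\gtrsim\Lambda$ in all cases.

Let $\bar\jmath$ be the largest $j\ge1$ such that $m(\tau_j)\ge2\kappa n(\tau_j)$, or $0$ if there is none. Put $\bar\tau=\tau_{\bar\jmath}$. We claim that
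$$\bar\tau\ge\rho\Lambda-\kappa\quad\Rightarrow\quad\bar\tau-\lambda^*\le d:=\Big(\frac2{1-\rho}-\frac\eta2\Big)\frac\kappa\Lambda.\tag{15}$$
Under this hypothesis $\bar\jmath<J$. So $\tau'=\tau_{\bar\jmath+1}$ satisfies $m(\tau')<2\kappa n(\tau')$ and $\bar\tau-\tau'\le(\nu+o(1))\kappa/\Lambda$.

The logarithmic derivative in $t$ of $Q(t-\mu)/Q(t)$ is at least $\min(t,\mu)-1$. If $\lambda^*<\tau'$, (14) therefore gives
$$2\kappa>\frac{m(\tau')}{n(\tau')}\gtrsim\Lambda^{-2}\exp\int_{\lambda^*}^{\tau'}\big(\min(t,\rho\Lambda)-1\big)\,dt .$$
Since $\lambda^*\gtrsim\Lambda$, this first yields $\tau'-\lambda^*=O(\kappa/\Lambda)$. The integrand is then at least $(\rho-o(1))\Lambda$, so $\tau'-\lambda^*\le(2/\rho+o(1))\kappa/\Lambda$. Adding the two distances proves (15).

**[Step 3]: The zero coordinates.** Put $n_j=n(\tau_j)$, $N_j=\#\{i\notin\mathcal S:|z_i|>\tau_j\}$ and $\hat k=\#\{i\in\mathcal S:|y_i|>\hat\tau\}$.

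If $\hat\tau=\tau_j$ with $j\ge1$, then $\hat k+N_j\ge\kappa n_j$. For $\kappa\ge6$, this implies $N_j\le6\hat k/\kappa+2(N_j-3n_j)_+$. Also $F(\tau_j)\le F(\tau_0)+\tau_0^2N_j$. So, with $\chi=6\tau_0^2/\kappa=o(\Lambda^2)$,
$$F(\hat\tau)\le\chi\hat k+F(\tau_0)+2\tau_0^2\sum_{j\ge1}(N_j-3n_j)_+ .$$
We have $\mathbb E(N_j-3n_j)_+\le\mathbb Ee^{N_j-3n_j}\le e^{-n_j}$. The last two terms thus have expectation
$$\lesssim\Lambda^{2-\nu}+\Lambda^2e^{-\kappa^2}\lesssim\Lambda^{2\psi(\rho)+\eta}.$$
We charge the term $\chi\hat k$ to the coordinates of $\mathcal S$. It remains to show that, for each $i\in\mathcal S$,
$$E_i=(\hat\theta_i-\theta_i)^2+\chi\mathbf 1_{|y_i|>\hat\tau}-(\delta_{\lambda^*}(y_i)-\theta_i)^2$$
has non-positive mean.

**[Step 4]: The non-zero coordinates.** Drop the index $i$ and assume by symmetry that $\mu=\theta_i\ge\rho\Lambda$. Put $p=p_{\bar\tau}(\mu)$, $u=\bar\tau-\mu$ and $a=u_++\sqrt\Lambda$. Note that $a\le(1-\rho+o(1))\Lambda$.

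We always have $E\lesssim\Lambda^2+z^2$. By (1), $Q(a)\le e^{-\Lambda/2}p$. So the event $|z|>a$ contributes at most $o(\Lambda^2p)$ to $\mathbb EE$.

Suppose $|z|\le a$. Since $\rho>1/2$, we have $y>0$ and $z^2+\chi\le\mu^2$. Keeping the observation is then no worse than discarding it, even with the charge. Replacing $\hat\tau$ by $\bar\tau$ gives
$$E\le\big(\chi+e_0(2z-e_0)\big)\mathbf 1_{y>\bar\tau}+2\mu(y-\lambda^*)_+\mathbf 1_{y\le\bar\tau}+4\Lambda^2\mathbf 1\{y>\bar\tau,\ \hat\tau>\bar\tau\},$$
where $e_0=\min(y,\lambda^*)$. In the last term we used $\mu\le\tau_0+a\le2\Lambda$ when $y\le\hat\tau$. We treat the three terms in turn.

*First term.* On $y>\bar\tau$ we have $e_0\gtrsim\Lambda$. If $u\le0$, then $2z\le2\sqrt\Lambda$. If $u>0$, (15) gives
$$2z-e_0\le\bar\tau-2\mu+o(\Lambda)\le(1-2\rho+o(1))\Lambda .$$
In both cases the bracket is at most $-c\Lambda^2$ for some $c>0$. Since $\mathbb P(y>\bar\tau,|z|\le a)\gtrsim p$, the first term contributes at most $-c'\Lambda^2p$ for some $c'>0$.

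*Second term.* If $u\le-\kappa$, its mean is at most $2\mu\bar\tau Q(-u)=o(1)$, while $p\ge1/2$. Otherwise (15) applies and $\mu d\lesssim\kappa$. By (1), the mean is at most
$$2\mu d\,Q(u-d)\lesssim\kappa\,e^{d(1+u_+)}p\le\Lambda^{2-(1-\rho)\eta/2+o(1)}p=o(\Lambda^2p).$$

*Third term.* It vanishes if $\bar\jmath=0$. Otherwise, $\hat\tau>\bar\tau$ requires that fewer than $m(\bar\tau)/2$ of the other coordinates of $\mathcal S$ exceed $\bar\tau$ in absolute value. Their number is independent of $y$, and its mean is at least $m(\bar\tau)-1$, with $m(\bar\tau)\ge4\kappa^3$. By Chebyshev's inequality, this term contributes $o(\Lambda^2p)$.

Altogether $\mathbb EE\le-(c'-o(1))\Lambda^2p\le0$ for large $N$, which completes the proof.
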